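# From a Single Gaussian Seed to Domain Transportation: Learning to Recommend from One Deterministic Log

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic top-$K$ recommender shows each user–item pair with probability zero or one, so its log misses much of the domain on which a new model will act. The usual remedies randomize every user's slate or assume smooth outcomes. We show that neither is needed if the item embeddings received **one** isotropic Gaussian perturbation, shared by all users and independent of the outcomes. Our guarantees hold in expectation over this perturbation. Their constants depend on the number of items and on the score gaps relative to the perturbation size.

Suppose the largest absolute cosine $\mu$ between the $n$ user embeddings is at most a small multiple of $1/\sqrt{\log n}$, which is possible in dimension $O(\log^2 n)$. For arbitrary bounded outcomes, we learn any finite class $\mathcal F$ on any fixed deployment domain with excess risk $O(\sqrt{\log|\mathcal F|/n})$, the rate of per-user randomization. We also compete with any finite policy class $\Pi$, with regret $O(\sqrt{\log|\Pi|/n}+\mu\sqrt{\log n})$.

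For arbitrary embeddings, we identify a quantity $H$, built from Gaussian widths of sets of users, that governs learning. The best worst-case excess squared risk over all pairs is $e^{-\Theta(H)}$ for classes with $\log|\mathcal F|\le e^{cH}$. These results assume that the unperturbed scores are known. Under a well-specified click model and the cosine condition, a bound on those scores suffices.

## 1 Introduction

Recommendation is an intervention: the deployed model decides which feedback exists. Xu, Ye and Ruan (2022) stress that many deployed recommenders are deterministic, so the overlap required by importance weighting (IW) fails. They propose transporting a reweighted log to the deployment domain, at a cost measured by the Wasserstein distance. Their analysis needs Lipschitz losses and contains a term of order $n^{-1/(d+1)}$ in feature dimension $d$. The question behind their work remains. *Can one deterministic log support learning as well as a randomized experiment does, without smoothness and without a curse of dimension?*

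For a fixed logger and worst-case outcomes it cannot, since the outcomes outside the log are arbitrary. We consider a logger whose item embeddings were perturbed once, before deployment, by Gaussian noise. We call this noise the *seed*. The deployed system is still an ordinary deterministic recommender, and we observe a single log from it.

Averaged over seeds, every pair has a positive chance of exposure. This does not rescue IW. With $m$ items, the entire exposure pattern has entropy at most $md\log(nm^2)$. A hypothesis class of about that log-size can encode every possible log and defeat every reweighted objective (Proposition 1).

Our key step is to transport the *seed*. To predict at a pair that was not shown, we move the seed along that user's embedding so that the pair would have been shown. The other users' scores barely move. Hence the part of their counterfactual log that is exposed with a small margin lies inside the real log, and we can train on it. Every test pair receives its own training domain, in which it looks like a training point. From this idea we obtain:

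- for nearly orthogonal users, agnostic prediction with the bound that IW attains under independent randomization (Theorem 1);
- for the same users, regret bounds for recommendation, both under a well-specified click model with unknown base scores (Corollary 1) and with no outcome model (Theorem 2);
- for every user geometry, upper and lower bounds that determine the attainable prediction accuracy up to constants in the exponent (Theorem 3).

In these results a larger embedding dimension helps.

## 2 Related Work

Standard guarantees for IW and policy learning assume overlap and independently drawn records (Cortes et al., 2010; Swaminathan and Joachims, 2015; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Without overlap, Sachdeva et al. (2020) restrict the policy or extrapolate rewards. Xu et al. (2022) and Khan et al. (2024) rely on smoothness, and Narita and Yata (2021) identify effects at the decision boundary. Tanaka et al. (2026) evaluate rankings under deterministic logging by weighting with click probabilities. Our assumption concerns only how the logger was generated. It neither implies nor follows from a smoothness assumption.

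Two works are closest to ours. Eckles et al. (2020) use exogenous noise in the score of a threshold rule to identify treatment effects. Their noise is independent across units, whereas ours is a single draw shared by everyone. Chen, Valiant and Valiant (2020) study worst-case data collected by a known random mechanism, which is the framework we adopt. They compute near-optimal weighted estimators of means and extend them to linear regression. They also ask which interpretable properties of a mechanism permit accurate estimation or learning. Theorem 3 answers the learning question for Gaussian top-$K$ mechanisms.

A shared random cutoff appears in Ganong and Jäger (2018). Parameter noise is redrawn across episodes in Plappert et al. (2018), and contexts are perturbed independently in Kannan et al. (2018).

Our proofs combine several known devices. Coupling a configuration with its version conditioned on one event comes from the Stein–Chen method (Barbour et al., 1992). The Gaussian decomposition we use for this is familiar from selective inference (Lee et al., 2016). We also use exponential weights (Cesa-Bianchi and Lugosi, 2006), the primal–dual iteration of Chambolle and Pock (2011), the coupling theorem of Strassen (1965), and the construction of exchangeable samples by Besag and Clifford (1989).

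## 3 Preliminaries

Let $\mathcal U=\{1,\dots,n\}$ be the users, $\mathcal I=\{1,\dots,m\}$ the items, and $\mathcal D=\mathcal U\times\mathcal I$. We write $z=(u,i)$. User $u$ has a unit embedding $x_u\in\mathbb R^d$. Measured in units of the known perturbation size, the logger's scores are
$$
s_{ui}=b_{ui}+\langle g_i,x_u\rangle,\qquad g_1,\dots,g_m\ \text{ i.i.d. } N(0,I_d).
$$
The base scores $b$ are arbitrary, subject to $|b_{ui}-b_{uj}|\le B$. Each user is shown the $K<m$ items with the highest scores. The resulting set of $nK$ pairs is the *log* $S$.

The outcome $y_{ui}\in[0,1]$ is the response of user $u$ if shown item $i$. The learner knows $x$, $s$ and, except in Corollary 1, $b$. It observes $y$ only on $S$.

Given a target distribution $Q$ on $\mathcal D$ and any loss $\ell$ with values in $[0,1]$, a predictor $f\in[0,1]^{\mathcal D}$ has risk
$$
R_Q(f)=\sum_z Q_z\,\ell(f_z,y_z).
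$$
A *policy* is an array $\pi\in\{0,1\}^{\mathcal D}$ with row sums $K$. Its *deployment domain* is the distribution $\pi/(nK)$, and its value is
$$
V_y(\pi)=\frac1{nK}\sum_z\pi_zy_z.
$$

Predictor classes $\mathcal F$ and policy classes $\Pi$ are finite, with at least two members. This covers VC classes, since $\mathcal D$ is finite. The learner's output need not belong to the class. The objects $y,b,x,Q,\mathcal F,\Pi$ may be related in any way, but all are fixed before the seed is drawn. Expectations include the seed and the learner's randomness. The letters $c,C$ denote positive universal constants.

**Consequence of a shared seed.** We first show that reweighting the log is not enough, whatever the weights.

**Proposition 1.** *Let $b=0$. For any embeddings, there are outcomes $y$ and a class $\mathcal F\ni y$ with $|\mathcal F|\le(nm^2)^{md}+1$ such that, almost surely, some $f_S\in\mathcal F$ has the following properties.*

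1. *It has zero squared loss on every logged pair, but squared risk at least $(1-K/m)/4$ under the uniform target.*
2. *Its top-$K$ policy is $S$. This policy is the unique maximizer of $\sum_{z\in S}w_z\pi_zy_z$ for all positive weights $w$, and its expected regret against the top-$K$ policy of $y$ is $(1-K/m)/2$.*

All proofs are deferred to the appendices. A Wasserstein penalty does not exclude $f_S$, because its deployment domain is the log itself. The failure persists even when $\log|\mathcal F|$ is negligible compared with $n$.

## 4 Model and Theory

### 4.1 Risk minimization by transporting the seed

Define
$$
\mu=\max_{u\ne v}|\langle x_u,x_v\rangle|,\qquad T=B+2+\sqrt{2\log(4mn)},\qquad \Delta=4\mu T.
$$
Call row $u$ of a score matrix $s$ *typical* if $\|s_u-b_u\|_\infty\le T$. A given row is atypical with probability at most $1/(2n)$.

For $M\ge0$, the pairs exposed with margin $M$ are
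$$
S_M(s)=\{(u,i):\ s_{ui}>s_{uj}+M\text{ for at least }m-K\text{ items }j\}.
$$
This set has at most $K$ pairs per user, and $S_0(s)=S$ almost surely. Let $S^*_M(s)$ be its restriction to typical rows, and put
$$
p_z(M)=\mathbb P\big(z\in S^*_M(s)\big),\qquad p=\min_zp_z(1).
$$
Appendix A.7 shows that $p\ge\frac12\varphi\big(B+2+\sqrt{2\log 4m}\big)$, where $\varphi$ is the standard normal density. This bound does not involve $n$ or $d$.

For $\zeta\in\mathbb R^m$, define the transport map $\Phi_{u,\zeta}$ row by row:
$$
(\Phi_{u,\zeta}s)_v=s_v+\langle x_v,x_u\rangle(\zeta-s_u).
$$
It moves every item embedding along $x_u$ until user $u$ has scores $\zeta$. For $z=(u,i)$, let $\nu_{z,M}$ be the law of $s_u$ given $z\in S^*_M(s)$. This is a truncated Gaussian on $\mathbb R^m$.

**Claim 1.** *Let $\Delta\le M\le1$. Draw $\zeta\sim\nu_{z,M}$ independently of $s$, and put $s'=\Phi_{u,\zeta}s$.*

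1. *For every bounded measurable $F$,*
$$
\mathbb E F(s')=\frac{\mathbb E\big[\mathbf 1\{z\in S^*_M(s)\}F(s)\big]}{p_z(M)}.\tag{1}
$$
2. *If row $u$ of $s$ is typical, then every pair of $S_M(s')$ belonging to another user lies in $S_{M-\Delta}(s)$.*

The first part says that $s'$ is distributed as a logger that shows $z$. The second says that we already hold the feedback this logger would have collected from the other users, up to a margin.

> **Algorithm 1: prediction at $z=(u,i)$ by seed transportation**
>
> 1. If row $u$ of $s$ is atypical, return $1/2$.
> 2. Draw $\zeta\sim\nu_{z,\Delta}$ and set $s'=\Phi_{u,\zeta}s$.
> 3. For $f\in\mathcal F$, compute
> $$L(f)=\sum_{z'=(v,j)\in S^*_\Delta(s'),\ v<u}\frac{Q_{z'}}{p_{z'}(\Delta)}\,\ell(f_{z'},y_{z'}).$$
> 4. Draw $f$ with probability proportional to $e^{-\beta L(f)}$ and return $\hat f_z=f_z$.

**Theorem 1.** *Suppose $\Delta\le1$. For every $Q$ and $\mathcal F$ there is a $\beta$ such that Algorithm 1 reads only logged outcomes and, for every $y$,*
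$$
\mathbb E R_Q(\hat f)\le\min_{f\in\mathcal F}R_Q(f)+\sqrt{\frac{K\log|\mathcal F|}{2}\sum_z\frac{Q_z^2}{p_z(\Delta)}}+\frac1n .
$$
*If $Q$ is uniform or is the deployment domain of a policy, the square root is at most $\sqrt{\log|\mathcal F|/(2np)}$.*

When $\mu=0$, the users are randomized independently and this is the familiar IW bound. That case requires $d\ge n$. Theorem 1 retains the bound under the much weaker condition $\mu\le1/(4T)$. For fixed $m$ and $B$, independent uniform embeddings meet this condition with high probability once $d$ is a large multiple of $\log^2n$. For the class in Proposition 1, the excess risk is then $O(\sqrt{d\log n/n})$.

Similar users can be accommodated. Suppose the users split into $\chi$ groups, each with pairwise absolute cosines at most $\mu$. We run the method within each group, and the term $\log|\mathcal F|/\beta$ in the proof is paid once per group. The bound therefore holds with $\chi\log|\mathcal F|$ in place of $\log|\mathcal F|$. The same applies to the next two results.

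### 4.2 Towards optimizing recommendation

A recommender is judged on the domain that it selects itself, which is the central concern of Xu et al. (2022). We first address this under a well-specified click model. Here the learner need not know which part of the deployed score is noise.

**Corollary 1.** *Suppose $\Delta\le1$. Let the rows of $y$ be random, independent of each other and of the seed, with mean $r\in\mathcal F$. Suppose the learner has only a guess $\hat b$, fixed before the seed is drawn, with row ranges at most $B$ and $\max_u\|\hat b_u-b_u\|_2\le\rho\le B$. Compute $p$ with $\hat b$ in place of $b$. Then the learner can output a policy $\hat\pi$ with*
$$
\max_\pi V_r(\pi)-\mathbb EV_r(\hat\pi)\le\sqrt{\frac{4e^{\rho T+\rho^2/2}\log|\mathcal F|+2}{np}},
$$
*where the maximum is over all policies.*

For fixed $m$ and $B$, the exponential factor is $n^{o(1)}$. A learner who knows only that $\|b_u\|_2\le B$ can take $\hat b=0$ and obtain regret $n^{-1/2+o(1)}\sqrt{\log|\mathcal F|}$. No structure is required of $\mathcal F$.

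Without a click model there is a further obstacle. Different items of the same user are trained on different transported logs, so the resulting decisions need not add up to a slate of size $K$. We enforce this constraint through a two-player game, in which the second player sets a price for each user's slots. Each round transports the seed again and consumes a margin $\Delta$.

**Theorem 2.** *Let $J\ge1$ be an integer with $J\Delta\le1$. For every policy class $\Pi$, there is a learner whose output $\hat\pi$ satisfies, for every $y\in[0,1]^{\mathcal D}$,*
$$
\max_{\pi\in\Pi}V_y(\pi)-\mathbb EV_y(\hat\pi)\le\sqrt{\frac{2m\log|\Pi|}{nKp}}+\frac{m}{KJ}+\frac1n .
$$

If $0<\Delta\le1$, the choice $J=\lfloor1/\Delta\rfloor$ makes the second term at most $8\mu Tm/K$. If $\Delta=0$, take $J=n$. The price of sharing the seed is thus additive and does not grow with the policy class.

For fixed $m,B$ and the random embeddings above, the regret is
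$$
O\Big(\sqrt{\log|\Pi|/n}+\log n/\sqrt d\Big).
$$
By Proposition 1, maximizing an IW click count can have constant regret in the same regime. None of the three learners so far uses a user's own feedback when deciding for that user.

### 4.3 The limit of transportation for arbitrary embeddings

We now drop every condition on the embeddings. For nonempty $A\subseteq\mathcal U$, let $w(A)=\mathbb E\max_{u\in A}\langle g_1,x_u\rangle$ be its Gaussian width, and define
$$
H=\min_{\emptyset\ne A\subseteq\mathcal U}\Big\{\log\frac n{|A|}+w(A)^2\Big\}.
$$
A small $H$ means that some large set of users has small width. The seed can then hide an item from a sizeable part of that set all at once. The next theorem shows that this is the only obstruction to learning, up to constants in the exponent.

**Theorem 3.** *Let the unit embeddings be arbitrary, and put $\delta=2m\exp(B^2/4-H/256)$.*

***Transportation.*** *Let $Q$ satisfy $\max_zQ_z\le1/n$, and let $N\ge1$. There is a randomized procedure that maps the scores and a test pair $Z$ to a variable $h$ and pairs $Z_1,\dots,Z_N$, without reading outcomes. If $Z\sim Q$ is independent of the seed, then*
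$$
Z,Z_1,\dots,Z_N\ \text{ are i.i.d. given }h,\qquad\mathbb P(Z_l\notin S)\le\delta\ \text{ for each }l.
$$
*Consequently, every $\mathcal F$ admits a learner such that, for every $y$,*
$$
\mathbb ER_Q(\hat f)-\min_{f\in\mathcal F}R_Q(f)\le3(\delta\log|\mathcal F|)^{1/3}.
$$

***Impossibility.*** *For the uniform target and squared loss, there is a class of two predictors such that every learner has expected risk at least $\exp\big(-C(H+B^2+\log m)\big)$ when $y$ equals one of them.*

Fix $m$ and $B$, and take the uniform target and squared loss. The best excess risk that can be guaranteed for all classes with $\log|\mathcal F|\le e^{H/512}$ is then $e^{-\Theta(H)}$, up to factors depending on $m$ and $B$. Along a sequence of populations, all classes of bounded size can be learned consistently if and only if $H\to\infty$.

The transportation statement is a black-box reduction. Any distribution-free bound on expected excess risk from $N$ i.i.d. examples, for a loss in $[0,1]$, carries over to the deterministic log at an additive cost $N\delta$.

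We always have $H\le\min(d,\log n)$. For independent uniform embeddings with $d$ and $n$ large, $H$ has exactly this order with high probability (Appendix A.7). Dimension of order $\log n$ therefore already gives a polynomial learning rate.

## 5 Conclusion and Discussion

One Gaussian perturbation of the item embeddings can replace per-user exploration for the purpose of learning. Unexposed pairs become predictable because the seed can be transported, even when the outcomes have no regularity.

The results have limits. They average over the seed and cannot hold for every seed. The perturbation must be comparable to the score gaps for the constants to be moderate, as it must for per-user Gaussian exploration. The learners in Theorems 2 and 3 are not claimed to be computationally efficient, and we report no experiments. We do not know whether the additive term $m/(KJ)$ in Theorem 2 is necessary, and the constants in the exponents of Theorem 3 do not match.

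## A Appendix on the Main Theoretical Results

The standard lemmas used below are stated in Appendix B.

### A.1 Proof for Proposition 1

The log is determined by the signs of the $n\binom m2$ score differences. These are nonzero linear functions of $g\in\mathbb R^{md}$. Since $N$ hyperplanes cut $\mathbb R^{md}$ into at most $(N+1)^{md}$ open cells, at most $(nm^2)^{md}$ logs have positive probability.

Let $y_{ui}=1$ for $i\le K$ and $y_{ui}=1/2$ otherwise. Let $\mathcal F$ consist of $y$ and the arrays $f_S=y\,\mathbf 1_S$, one for each possible log. Then $f_S$ equals $y$ on $S$ and differs from it by at least $1/2$ elsewhere. This proves the first statement.

Both $f_S$ and the coefficients $w_zy_z\mathbf 1_S(z)$ are positive exactly on $S$, so both select the policy $S$. By symmetry each item is shown with probability $K/m$. The expected value of $S$ is therefore $\frac12+\frac K{2m}$, while the best value is $1$. ∎

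### A.2 Proof for Claim 1

Let $s^{\perp u}$ be the matrix with rows $s_v-\langle x_v,x_u\rangle s_u$. It is jointly Gaussian with $s_u$ and uncorrelated with it, so the two are independent. Together they determine $s$.

The map $\Phi_{u,\zeta}$ preserves $s^{\perp u}$ and replaces $s_u$ by $\zeta$. The event $z\in S^*_M(s)$ depends only on $s_u$. Hence $s'$ has the law of $s$ given that event, which is (1).

For the second part, both $s_u$ and $\zeta$ are within $T$ of $b_u$ in every coordinate. Each score of a user $v\ne u$ therefore moves by at most $2\mu T$, and each score difference by at most $\Delta$. ∎

### A.3 Proof for Theorem 1

By Claim 1(2), Step 3 reads only pairs in $S_0(s)$. We analyze the ideal algorithm that skips Step 1 and may read all of $y$. The two expected risks differ by at most $1/(2n)$.

For a score matrix $s$, put
$$
\omega_z(s)=\frac{Q_z\mathbf 1\{z\in S^*_\Delta(s)\}}{p_z(\Delta)},\qquad L_u(f;s)=\sum_i\omega_{ui}(s)\,\ell(f_{ui},y_{ui}).
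$$
Let $q_u(f\mid s)\propto\exp\big(-\beta\sum_{v<u}L_v(f;s)\big)$. At $z=(u,i)$ the ideal algorithm draws from $q_u(\cdot\mid s')$. Applying (1) to each $z$, its expected risk equals
$$
\sum_{z=(u,i)}Q_z\,\mathbb E\sum_fq_u(f\mid s')\,\ell(f_z,y_z)=\mathbb E\sum_u\sum_fq_u(f\mid s)L_u(f;s).
$$

The right side is the expected cumulative loss of exponential weights on the single matrix $s$. We have $0\le L_u\le W_u:=\sum_i\omega_{ui}$. At most $K$ terms of $W_u$ are nonzero, so
$$
\mathbb E\sum_uW_u^2\le\Sigma:=K\sum_z\frac{Q_z^2}{p_z(\Delta)}.
$$
Also, $\mathbb E\sum_uL_u(f;s)=R_Q(f)$ for each fixed $f$.

Apply Lemma 1(a) for each $s$ and take expectations. The excess risk of the ideal algorithm is at most $\log|\mathcal F|/\beta+\beta\Sigma/8$. The choice $\beta=\sqrt{8\log|\mathcal F|/\Sigma}$ gives the bound. The last assertion follows from $Q_z\le1/(nK)$ and $p_z(\Delta)\ge p$. ∎

### A.4 Proof for Corollary 1

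Define typical rows, $S^*_\Delta$, $\nu_{z,\Delta}$ and $p_z=p_z(\Delta)$ as if the base scores were $\hat b$. Since $\rho\le B$, a real row is still atypical with probability at most $1/(2n)$. Claim 1(2) is unchanged.

**Online regression.** For a score matrix $s$, let $\omega_z=\mathbf 1\{z\in S^*_\Delta(s)\}/(nKp_z)$. Each row of $\omega$ sums to at most $\kappa=1/(np)$. On $[0,1]^m$, the loss $L_u(a)=\sum_i\omega_{ui}(a_i-y_{ui})^2$ satisfies
$$
(\nabla L_u\cdot v)^2\le4\kappa\sum_i\omega_{ui}v_i^2=2\kappa\,v^\top\nabla^2L_u\,v\qquad\text{for all }v.
$$
Thus $\exp(-L_u/(2\kappa))$ is concave.

Let $A_z(s)$ be the exponentially weighted mean of $f_z$ over $\mathcal F$, with $\beta=1/(2\kappa)$ and using users $v<u$ only. Since $A_z(s)$ is independent of the row $y_u$,
$$
\mathbb E_y\big[(A_z-y_z)^2-(r_z-y_z)^2\big]=\mathbb E_y(A_z-r_z)^2.
$$
Lemma 1(b) with comparator $r$ therefore gives, for every $s$,
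$$
\mathbb E_y\sum_z\omega_z\,(A_z(s)-r_z)^2\le\frac{2\log|\mathcal F|}{np}.\tag{2}
$$

**Change of measure.** On typical rows predict $\hat f_z=A_z(\Phi_{u,\zeta}s)$ with $\zeta\sim\nu_{z,\Delta}$. On other rows predict $1/2$. By the decomposition in A.2, the law of $\Phi_{u,\zeta}s$ has density $\mathbf 1\{z\in S^*_\Delta\}\Lambda/p_z$ with respect to the true law of $s$. Here $\Lambda$ is the function of row $u$ given by
$$
\log\Lambda(\zeta)=\langle\zeta-\hat b_u,\hat b_u-b_u\rangle+\tfrac12\|\hat b_u-b_u\|_2^2.
$$
Put $\Gamma=e^{\rho T+\rho^2/2}$. Under $\nu_{z,\Delta}$, the event $\Lambda>\Gamma$ has probability at most $e^{-T^2/2}/p\le1/(4mnp)$.

Squared errors lie in $[0,1]$, and $p\le K/m$ because each user sees $K$ items. So (2) yields
$$
\mathcal E:=\frac1{nK}\sum_z\mathbb E(\hat f_z-r_z)^2\le\frac{2\Gamma\log|\mathcal F|}{np}+\frac mK\Big(\frac1{4mnp}+\frac1{2n}\Big)\le\frac{2\Gamma\log|\mathcal F|+1}{np}.
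$$

**Recommendation.** Let $\hat\pi$ and $\pi^*$ be top-$K$ policies of $\hat f$ and $r$. They differ on at most $2nK$ pairs, and
$$
V_r(\pi^*)-V_r(\hat\pi)\le\frac1{nK}\sum_z(\pi^*_z-\hat\pi_z)(r_z-\hat f_z).
$$
By Cauchy–Schwarz, the expectation of the right side is at most $\sqrt{2\mathcal E}$. ∎

### A.5 Proof for Theorem 2

For arrays $F,G$ indexed by $\mathcal D$ whose entries are functions of $s$, write
$$
\langle F,G\rangle=\frac1{nK}\,\mathbb E\sum_zF_zG_z,\qquad\|F\|^2=\langle F,F\rangle.
$$
Arrays may also depend on $y$. Call $F$ *$M$-observable* if both of the following hold for every $z=(u,i)$:

- $F_z$ depends on $s$ only through $s^{\perp u}$;
- at every score matrix $s$ whose row $u$ is typical, $F_z(s)$ depends on $y$ only through pairs of $S_M(s)$ belonging to users $v<u$.

**Step 1: one transported update.** Put $\varepsilon=\sqrt{2m\log|\Pi|/(nKp)}$. Let $F$ be $M$-observable with entries in $[-1,1]$, where $\Delta\le M\le1$. We construct an $(M-\Delta)$-observable array $a$ with entries in $[0,1]$ such that
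$$
\langle y+F-a,\ \pi-a\rangle\le\varepsilon\qquad\text{for all }\pi\in\Pi.\tag{3}
$$

For a score matrix $s$, let $\omega_z=\mathbf 1\{z\in S^*_M(s)\}/(nKp_z(M))$. Run exponential weights over $\Pi$, visiting the users in order. At user $u$, let $A_{ui}(s)$ be the current weighted mean of $\pi_{ui}$. Then charge the loss
$$
L_u(\pi)=-\sum_i\omega_{ui}\big(y_{ui}+F_{ui}(s)-A_{ui}(s)\big)\pi_{ui}.
$$
Only typical rows contribute to these losses. By induction on $u$, the value $A_{ui}(s)$ reads only outcomes of earlier users in $S_M(s)$.

The range of $L_u$ is at most $W_u=2\sum_i\omega_{ui}$, and $\mathbb E\sum_uW_u^2\le4m/(nKp)$. Choose $\beta$ as in A.3, with this bound in place of $\Sigma$. Lemma 1(a) gives, for every $\pi\in\Pi$,
$$
\mathbb E\sum_z\omega_z(y_z+F_z-A_z)(\pi_z-A_z)\le\varepsilon.
$$

Apply (1) to each term, with $s'=\Phi_{u,\zeta}s$ and $\zeta\sim\nu_{z,M}$. Since $F_z(s')=F_z(s)$, we obtain
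$$
\frac1{nK}\sum_z\mathbb E\big(y_z+F_z(s)-A_z(s')\big)\big(\pi_z-A_z(s')\big)\le\varepsilon.
$$
Set $a_z(s)=\mathbb E_\zeta A_z(\Phi_{u,\zeta}s)$. Each summand is a convex quadratic in $A_z(s')$, so Jensen's inequality gives (3). The entry $a_z$ depends on $s$ only through $s^{\perp u}$. By Claim 1(2), $a$ is $(M-\Delta)$-observable.

**Step 2: the game.** Let $P$ replace each entry by the average of its row. This is the orthogonal projection onto row-constant arrays. Start from $a^0\equiv K/m$ and $\lambda^0\equiv1/2$, and note that $P\pi=a^0$ for every policy.

For $k=1,\dots,J$, obtain $a^k$ from Step 1 with
$$
F=a^{k-1}-\lambda^{k-1},\qquad M=(J-k+1)\Delta.
$$
Then update the prices entrywise:
$$
\lambda^k=\operatorname{clip}_{[0,1]}\big(\lambda^{k-1}+P(2a^k-a^{k-1}-a^0)\big).
$$
Inductively, $\lambda^k$ is row-constant, and both $a^k$ and $\lambda^k$ are $(J-k)\Delta$-observable with entries in $[0,1]$. Step 1 therefore applies at every round.

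Put $\xi^k=a^k-\lambda^k$. Inequality (3) rearranges to
$$
\langle y-\lambda^k,\pi-a^k\rangle\le\varepsilon+\langle\xi^k-\xi^{k-1},\pi-a^k\rangle.
$$
Let $\lambda$ be any row-constant array with entries in $[0,1]$, possibly depending on $s$. Clipping is a projection onto a convex set, so
$$
\langle a^k-a^0,\lambda-\lambda^k\rangle\le-\langle\xi^k-\xi^{k-1},\lambda-\lambda^k\rangle.
$$

Define $\mathcal L(a,\lambda)=\langle y,a\rangle-\langle\lambda,a-a^0\rangle$ and $\xi=\pi-\lambda$. Add the two inequalities and use $\langle\lambda^k,\pi-a^0\rangle=0$:
$$
V_y(\pi)-\mathcal L(a^k,\lambda)\le\varepsilon+\langle\xi^k-\xi^{k-1},\xi-\xi^k\rangle\le\varepsilon+\tfrac12\|\xi-\xi^{k-1}\|^2-\tfrac12\|\xi-\xi^k\|^2.
$$
By orthogonality,
$$
\|\xi-\xi^0\|^2=\|\pi-a^0\|^2+\|\lambda-\lambda^0\|^2\le1+\frac m{4K}\le\frac{2m}K.
$$
Averaging over $k$, the array $\bar a=J^{-1}\sum_{k=1}^Ja^k$ satisfies
$$
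V_y(\pi)-\mathcal L(\bar a,\lambda)\le\varepsilon+\frac m{KJ}.\tag{4}
$$

**Step 3: rounding.** Take $\lambda_{ui}=\mathbf 1\{\sum_j\bar a_{uj}>K\}$. Then
$$
\mathcal L(\bar a,\lambda)=\frac1{nK}\,\mathbb E\sum_u\Big[\sum_iy_{ui}\bar a_{ui}-\Big(\sum_i\bar a_{ui}-K\Big)_+\Big].
$$
If a row of $\bar a$ sums to more than $K$, decrease its entries until it sums to $K$. This loses at most the excess, since $y\le1$. If the row sums to less than $K$, increase its entries within $[0,1]$. This loses nothing, since $y\ge0$. Neither adjustment needs to read $y$.

A vector in $[0,1]^m$ with sum $K$ is a convex combination of indicators of $K$-sets. We can therefore draw a slate with the adjusted marginals, and the resulting policy has expected value at least $\mathcal L(\bar a,\lambda)$.

The array $\bar a$ is $0$-observable, so these slates can be computed from the real log on every typical row. Using arbitrary slates on the other rows costs at most $1/(2n)$ in expectation. Combining this with (4) proves the theorem. ∎

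### A.6 Proof for Theorem 3

We may replace $\mathbb R^d$ by the span of the embeddings, so that $s-b$ determines $g$.

**Transportation, Step 1: coupling a seed with the target.** Put $W=\sqrt{H/2}$. We construct a joint law of $Z=(U,I)\sim Q$ and an auxiliary seed $g'$. Let $Q_i$ be the probability that $I=i$.

Given $I=i$, couple $U$ with $g'_i\sim N(0,I_d)$ by applying Lemma 2 to the random set $\{u:\langle g'_i,x_u\rangle\ge W/2\}$. Draw the other $g'_j$ independently. The conditional probability that $\langle g'_i,x_U\rangle<W/2$ is then
$$
\max_A\Big[\mathbb P(U\in A\mid I=i)-\mathbb P\Big(\max_{u\in A}\langle g'_i,x_u\rangle\ge W/2\Big)\Big].
$$

If $|A|\le ne^{-H/2}$, the bracket is at most $e^{-H/2}/Q_i$, because $Q_z\le1/n$. Otherwise the definition of $H$ forces $w(A)\ge W$. Lemma 3 then bounds the bracket by $e^{-W^2/8}=e^{-H/16}$. Averaging over $i$ gives
$$
\mathbb P\big(\langle g'_I,x_U\rangle<W/2\big)\le me^{-H/2}+e^{-H/16}.\tag{5}
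$$
The marginal law of $g'$ is standard Gaussian.

**Step 2: the procedure.** Given $Z$, draw $g'$ from its conditional law, independently of the real seed $g$. Set $h=(g+g')/2$. Let $Q^h$ be the conditional law of $Z$ given $h$. Draw $Z_1,\dots,Z_N$ independently from $Q^h$, using fresh randomness. By construction, $Z,Z_1,\dots,Z_N$ are i.i.d. given $h$.

**Step 3: the drawn pairs are logged.** Write $g=h+D$, where $D=(g-g')/2$. Since $g$ and $g'$ are independent standard Gaussians, $D$ has covariance $\frac12I$ and is independent of $h$. It is therefore independent of $(h,Z_l)$. Moreover, $(h,Z_l)$ has the same law as $(h,Z)$. Hence
$$
(g,Z_l)\ \overset{d}=\ \Big(\tfrac12g'+\tfrac{\sqrt3}2g'',\ Z\Big),
$$
where $g''$ is standard Gaussian and independent of $(g',Z)$.

On the right side, condition on $Z=(u,i)$ and on a value of $g'_i$ with $\langle g'_i,x_u\rangle\ge W/2$. For $j\ne i$, the difference $s_{ui}-s_{uj}$ is Gaussian, with mean at least $W/4-B$ and variance $7/4$. It is nonpositive with probability at most
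$$
\exp\big(-(W/4-B)_+^2/4\big)\le\exp(B^2/4-H/256).
$$
Here we used $(t-B)_+^2\ge t^2/2-B^2$ for $t\ge0$. A union bound over $j$, together with (5), gives $\mathbb P(Z_l\notin S)\le\delta$.

**Step 4: learning.** Suppose a supervised learner has expected excess risk at most $\epsilon_N$ on $N$ i.i.d. examples from any distribution. Run it on $(Z_l,y_{Z_l})_{l\le N}$ and predict at $Z$. Conditioning on $h$, its expected loss is at most
$$
\mathbb E\min_fR_{Q^h}(f)+\epsilon_N\le\min_fR_Q(f)+\epsilon_N,
$$
because $\mathbb EQ^h=Q$. If a label is missing from the log, predict arbitrarily. This adds at most $N\delta$.

Empirical risk minimization has $\epsilon_N\le\sqrt{\log|\mathcal F|/(2N)}$, by Hoeffding's lemma and the usual maximal inequality. For $\delta\le1$, the choice $N=\lceil(\log|\mathcal F|/\delta^2)^{1/3}\rceil$ gives the stated bound. For $\delta>1$ the bound is trivial.

**Impossibility.** Let $A$ attain $H$, so that $|A|\ge ne^{-H}$ and $w(A)\le\sqrt H$. By Lemma 3, a maximal subset of $A$ whose embeddings have pairwise distances above $1$ has at most $e^{CH}$ members. Hence there are an embedding $x_0$ and a set $A'\subseteq A$ with $|A'|\ge ne^{-(C+1)H}$ and $\|x_u-x_0\|_2\le1$ on $A'$. In particular, $\langle x_u,x_0\rangle\ge1/2$ for $u\in A'$.

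Put $t=\sqrt H+\sqrt{2\log2m}$, and let $g_1^\perp$ be the component of $g_1$ orthogonal to $x_0$. By Jensen's inequality, $\mathbb E\max_{u\in A'}\langle g_1^\perp,x_u\rangle\le w(A)$. Lemma 3 and a union bound show that, with probability at least $1/2$,
$$
\max_{u\in A'}\langle g_1^\perp,x_u\rangle\le t\qquad\text{and}\qquad\min_{u\in A'}\langle g_j,x_u\rangle\ge-t\quad\text{for all }j\ne1.
$$
Independently of this event, $\langle g_1,x_0\rangle<-4t-2B$ with probability at least $\exp(-C(H+B^2+\log m))$.

When both events occur, every $u\in A'$ and $j\ne1$ satisfy
$$
s_{u1}<b_{u1}-B-t\le b_{uj}-t\le s_{uj}.
$$
So no pair of $A'\times\{1\}$ is logged.

Take $\mathcal F=\{0,\mathbf 1_{A'\times\{1\}}\}$. On this event the two choices of $y$ produce identical observations. Any prediction at a hidden pair has squared error at least $1/4$ on average over the two choices. For one of them, the expected risk is therefore at least $|A'|/(4nm)$ times the probability of the event. Enlarging $C$ completes the proof. ∎

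### A.7 Estimates for $p$, $\mu$ and $H$

**The propensity.** Put $t=\sqrt{2\log4m}$. Suppose $\langle g_i,x_u\rangle\in(B+1+t,\,B+2+t]$ and $|\langle g_j,x_u\rangle|\le t$ for all $j\ne i$. Then $(u,i)\in S^*_1(s)$. The two conditions are independent, with probabilities at least $\varphi(B+2+t)$ and $1/2$.

**The quantity $H$.** Taking $A=\mathcal U$ or a singleton gives $H\le\min(d,\log n)$. Conversely, suppose every unit ball centered at an embedding contains at most $\kappa n$ users. Then each $A$ has a $1$-separated subset of size at least $|A|/(\kappa n)$. Lemma 3 gives $w(A)^2\ge c\log(|A|/(\kappa n))$, and we may take $c\le1$. Thus $H\ge c\log(1/\kappa)$.

**Random embeddings.** Independent uniform unit vectors satisfy $\mathbb P(\langle x_u,x_v\rangle\ge t)\le e^{-dt^2/2}$. A union bound gives $\mu\le\sqrt{6\log n/d}$ with probability at least $1-1/n$. With the same probability, Hoeffding's inequality and a union bound allow
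$$
\kappa=e^{-d/8}+\sqrt{\log n/n}+1/n.
$$
So $H\ge c\min(d,\log n)$ once $d$ and $n$ exceed a universal constant.

## B Lemmas

**Lemma 1 (Exponential weights; Cesa-Bianchi and Lugosi, 2006, Chapters 2–3).** *Let $E$ be finite and $L_1,\dots,L_n:E\to\mathbb R$. Put $q_u(e)\propto\exp(-\beta\sum_{v<u}L_v(e))$. The loss $L_u$ may depend on $q_u$.*

*(a) If $\max L_u-\min L_u\le W_u$, then for every $e\in E$,*
$$
\sum_u\mathbb E_{q_u}L_u\le\sum_uL_u(e)+\frac{\log|E|}\beta+\frac\beta8\sum_uW_u^2.
$$

*(b) Suppose $L_u$ is a function of a prediction in a convex set, and $e^{-\beta L_u}$ is concave there. Then predicting with the $q_u$-mean has cumulative loss at most $\min_e\sum_uL_u(e)+\log|E|/\beta$.*

*Proof.* The sum of the quantities $-\beta^{-1}\log\mathbb E_{q_u}e^{-\beta L_u}$ telescopes, and is at most $\sum_uL_u(e)+\log|E|/\beta$. Bound each quantity from below by Hoeffding's lemma for (a), and by Jensen's inequality for (b). ∎

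**Lemma 2 (Finite form of Strassen, 1965).** *Let $U$ be a random element of a finite set, and $\mathcal N$ a random subset of it. They admit a coupling with*
$$
\mathbb P(U\notin\mathcal N)=\max_A\big[\mathbb P(U\in A)-\mathbb P(\mathcal N\cap A\ne\emptyset)\big],
$$
*where the maximum includes $A=\emptyset$.*

This is the max-flow min-cut theorem for the membership graph. If $\mathcal N$ is a function of a random vector, the coupling extends to that vector by drawing it conditionally on $\mathcal N$.

**Lemma 3 (Gaussian concentration and Sudakov's inequality; Boucheron et al., 2013, Chapters 5 and 13).** *Let $X$ be a finite set of vectors of norm at most $1$. Let $G=\max_{x\in X}\langle g,x\rangle$ for a standard Gaussian vector $g$. For $t\ge0$, each of the events $G\ge\mathbb EG+t$ and $G\le\mathbb EG-t$ has probability at most $e^{-t^2/2}$. If $X$ contains $N$ points at pairwise distance at least $1$, then $\mathbb EG\ge c\sqrt{\log N}$.*
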